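# COMPLEX CONTINUATION IN ONE PARAMETER REACHES THE GLOBAL MINIMIZERS OF GENERIC POLYNOMIAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The stationary points of a one-parametric scheme for a mathematical program with complementarity constraints (MPCC) may form several disjoint real curves, and path-following stays on the one where it starts. We show that, for polynomial data, a complex parameter removes this obstruction. For almost all linear-quadratic perturbations of a polynomial MPCC, every nondegenerate stationary point of the smoothing scheme $r_is_i=\tau$ can be continued to every local and global minimizer. The path is complex, its Jacobian is nonsingular, and each ordinary inequality enters or leaves the working set at most once. For a barrier scheme with a generic quadratic term that vanishes with $\tau$, the polynomial MPCC needs neither a perturbation nor a constraint qualification. Every strict local minimizer is then reached, and so is a global minimizer if the solution set is nonempty and bounded. Both results follow from a theorem on equality constrained one-parametric programs with rational data: after a generic linear-quadratic perturbation, loops of the parameter induce all permutations of the critical points, unless the equations defining them do not contain the parameter. No complexity bound is claimed.

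**KEYWORDS:** complementarity constraints, smoothing scheme, continuation, monodromy, global optimization.

**MSC:** 90C31, 90C33, 65H20.

**RESUMEN**

Para casi toda perturbación lineal-cuadrática de un MPCC polinomial, cada punto estacionario no degenerado del esquema de suavización puede continuarse, con parámetro complejo, hasta cualquier mínimo local o global. Un esquema de barrera con un término cuadrático genérico alcanza un mínimo global del problema polinomial sin perturbarlo y sin condiciones de regularidad, si el conjunto de soluciones es no vacío y acotado.

**PALABRAS CLAVE:** restricciones de complementariedad, suavización, continuación, monodromía, optimización global.

## 1. INTRODUCTION

A mathematical program with complementarity constraints has the form

$$(\mathcal P):\quad \min f(x)\quad\text{s.t.}\quad x\in\mathcal M=\left\{x\in\mathbb R^n\ \middle|\ \begin{array}{ll}g_j(x)\le0,& j=1,\dots,q,\\ r_i(x),s_i(x)\ge0,\ \ r_i(x)s_i(x)=0,& i=1,\dots,m\end{array}\right\}.\tag{1.1}$$

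It is often solved by letting $\tau\to0$ in a family of ordinary nonlinear programs. Bouza and Quintana [3] compare seven such families. All keep $g\le0$, and five of them replace the remaining constraints as follows:

$$\begin{array}{lll}
(\mathcal Q_\tau):& r_i,s_i\ge0,& r_is_i=\tau,\\
(\mathcal P_\tau):& r_i,s_i\ge0,& r^Ts=\tau,\\
(\mathcal R^{S}_\tau):& r_i,s_i\ge0,& r_is_i\le\tau,\\
(\mathcal R^{LF}_\tau):& r_is_i\le\tau^2,& (r_i+\tau)(s_i+\tau)\ge\tau^2,\\
(\mathcal R^{K}_\tau):& r_i,s_i\ge-\tau,& (r_i-\tau)(s_i-\tau)\le0 .
\end{array}$$

The third and fourth are due to Scholtes [20] and to Lin and Fukushima [16]. The other two schemes, $\mathcal R^{SU}_\tau$ and $\mathcal R^{SK}_\tau$, use $r_i,s_i\ge0$ and a piecewise defined inequality that holds on $\mathcal M$.

According to [3], the first four schemes are generically regular in the sense of Jongen, Jonker and Twilt [14], so their critical points form curves that can be traced. This leaves open where a curve leads. It may turn back before $\tau=0$, and the global minimizer may belong to another component. Passing between components is the problem of *jumps* in parametric optimization [11]. The usual results on limit points are local. They construct a curve near a given stationary point [4, 15, 20], or they establish stationarity of the limit [3, 20]. The recent globally convergent method [18] likewise guarantees B-stationarity.

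We prove that, for polynomial data, the real components are parts of one connected complex curve.

1. Consider a one-parametric program with rational data and equality constraints, whose critical point equations contain $\tau$. After a generic perturbation of the kind used in [3, 19], loops in the complex $\tau$-plane induce *all* permutations of the critical points. If the equations are nonlinear, a scalar test decides whether a given set of critical points is complete (Theorem 3.1).
2. For almost all such perturbations of a polynomial MPCC, any nondegenerate stationary point of $\mathcal Q_\tau$ can be continued to any weakly stationary point of $\mathcal P$, including every local minimizer. No active set decision is made for the complementarity constraints. The same holds for $\mathcal R^{LF}_\tau$ if one constraint of each pair is active at the start (Theorem 4.1). It fails for the other five schemes, and for real paths (Section 5).
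3. For a polynomial MPCC with a nonempty bounded solution set, a barrier scheme with a generic quadratic term leads from any nondegenerate critical point to a global minimizer of the *unperturbed* problem (Theorem 4.2). No constraint qualification is needed. Hence structured classes, which the genericity analysis of [3] leaves open, are included.

Several ideas come from earlier work. Complex branches issuing from real turning points were studied in [13]. For linear programs with generic cost, the central path extends to an irreducible algebraic curve through the vertices [6]; this is the closest result on an optimization path that we know. Solving polynomial systems by loops in a parameter space is established practice [8, 23], and has been applied to critical points [17]. Those loops move the data of the problem in a large family, or along a generic line in it. Here the data are frozen and the scheme prescribes the line, so theorems on generic lines do not apply. We use the classical strategy of combining double transitivity with a transposition [1, 12], and we show that it can be carried out on the prescribed line. Our completeness test is a form of the trace test [22] in its second derivative version [5].

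Section 2 collects definitions and tools. Section 3 treats general one-parametric programs, and Section 4 applies the results to MPCC. Section 5 gives an algorithm and two examples.

We write $e_1$ for the first canonical vector and $J\triangle J'$ for the symmetric difference. Transposition never includes conjugation. A property holds for *generic* $p$ if it holds outside the zero set of a nonzero polynomial. It then holds for almost all real $p$.

## 2. PRELIMINARIES

### 2.1. MPCC problems

For $\bar x\in\mathcal M$ let $I_g(\bar x)=\{j\mid g_j(\bar x)=0\}$ and

$$I_r=\{i\mid r_i(\bar x)=0<s_i(\bar x)\},\quad I_s=\{i\mid s_i(\bar x)=0<r_i(\bar x)\},\quad I_{rs}=\{i\mid r_i(\bar x)=s_i(\bar x)=0\}.$$

MPCC-LICQ holds at $\bar x$ if those functions $g_j,r_i,s_i$ that vanish at $\bar x$ have linearly independent gradients.

**Definition 2.1.** *A point $\bar x\in\mathcal M$ is weakly stationary (W-stationary) if*

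$$\nabla f+\sum_{j\in I_g(\bar x)}\mu_j\nabla g_j-\sum_{i=1}^m(\rho_i\nabla r_i+\sigma_i\nabla s_i)=0\tag{2.1}$$

*holds at $\bar x$ with $\mu\ge0$, $\sigma_i=0$ on $I_r$ and $\rho_i=0$ on $I_s$. It is nondegenerate if, in addition, MPCC-LICQ holds, $\rho_i\sigma_i\neq0$ on $I_{rs}$, and the Hessian of the Lagrangian is nonsingular on the common kernel of the active gradients.*

A *linear-quadratic perturbation* adds $\frac12x^TAx+b^Tx$, with $A$ symmetric, to the objective, and an affine function of $x$ to each constraint function.

**Lemma 2.1.** (cf. [21]) *Let the data of $\mathcal P$ be polynomials. For almost all linear-quadratic perturbations, MPCC-LICQ holds on $\mathcal M$ and all W-stationary points are nondegenerate. In particular, all local minimizers are W-stationary.*

**Proof:** Fix a subset of the functions $g_j,r_i,s_i$. By Sard's theorem, for almost all constant terms their gradients are independent on their common zero set. For almost all $b$, the critical points of $f$ on this manifold are nondegenerate, hence countable. For almost all constant terms, no further constraint function vanishes at these points. Applied to all subsets, this also excludes zero multipliers of active constraints. □

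### 2.2. Parametric optimization with a complex parameter

Consider

$$(P(\tau)):\quad\min F(x,\tau)\quad\text{s.t.}\quad h_i(x,\tau)=0,\ i=1,\dots,l,\qquad g_j(x,\tau)\le0,\ j=1,\dots,q.\tag{2.2}$$

We call the problem *rational* if $\nabla_xF$, $h$ and $g$ are rational functions. Thus $F$ may contain logarithms. We fix a set $U\subset\mathbb C^{n+1}$, the complement of the zeros of a nonzero polynomial, on which these functions have no poles. The perturbed problem has the data

$$F+\tfrac12x^TAx+b^Tx,\qquad h_i+c_i^Tx+d_i,\qquad g_j+c_{l+j}^Tx+d_{l+j}.\tag{2.3}$$

The perturbation $p=(A,b,C,d)$, where $C$ has the rows $c_i^T$, does not depend on $\tau$.

**Definition 2.2.** *Let $J\subset\{1,\dots,q\}$ be a working set. A point $(x,\tau)\in U$ is regular for $J$ if it solves the Lagrange system for the constraints $h=0$, $g_J=0$, and the Jacobian of this system with respect to $x$ and the multipliers is nonsingular. The set of these points is $\Sigma_J$.*

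*A regular path is a continuous path with finitely many pieces, each contained in one set $\Sigma_J$. Consecutive working sets differ in one index, and the junction, called an exchange, is regular for both.*

No sign conditions are imposed. Regularity means that the constraint gradients are independent and that the Hessian of the Lagrangian is nonsingular on their kernel. It is unchanged if a constraint is multiplied by a nonvanishing function. By the implicit function theorem, $\Sigma_J$ is locally the graph of a holomorphic function $x(\tau)$, which Newton's method can follow.

Real points of Type 1 in the sense of [14] satisfy LICQ, strict complementarity and this second order condition. They are therefore regular for their active set. An exchange is the operation that path-following methods perform at points of Type 2.

### 2.3. Coverings and plane curves

We use three classical facts about complex varieties. See [23] for the first two, and [1, 10] for the third, which follows from biduality.

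**(F1)** A nonempty Zariski open subset of an irreducible variety is dense and path connected, and a proper closed subset has smaller dimension. A morphism maps constructible sets to constructible sets without raising the dimension. A Zariski dense constructible subset contains a nonempty Zariski open set.

**(F2)** A dominant morphism between smooth irreducible varieties of equal dimension is a finite unramified covering over some nonempty Zariski open set.

**(F3)** Let $\Gamma$ be a reduced projective plane curve and $\Gamma_1$ an irreducible component that is not a line. At all but finitely many points of $\Gamma_1$, the tangent line meets $\Gamma$ with multiplicity two at that point and with multiplicity one elsewhere. It also avoids any prescribed finite set.

Lifting the loops in the base of a covering permutes a fiber. These permutations form the *monodromy group*. The group is doubly transitive if the space of ordered pairs of distinct points in a common fiber is path connected.

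## 3. THE CRITICAL CURVE OF A ONE-PARAMETRIC PROGRAM

### 3.1. Equality constraints

Let $q=0$ and $l\le n$. If $l<n$, put $z=(x,\lambda)$ and

$$\Psi(z,\tau,p)=\begin{pmatrix}\nabla_xF+Ax+b+(D_xh+C)^T\lambda\\ h+Cx+d\end{pmatrix}.\tag{3.1}$$

This is the gradient of the Lagrangian $L$ with respect to $z$. If $l=n$, the objective plays no role, and we put $z=x$ and $\Psi=h+Cx+d$. In both cases the regular points correspond to the zeros of $\Psi$ at which $K=D_z\Psi$ is nonsingular. At such a zero define

$$\omega(z)=e_1^TK^{-1}\,D_z^2\Psi\,[K^{-1}e_1,K^{-1}e_1].\tag{3.2}$$

For $l<n$ this is the third derivative of $L$ in the direction $K^{-1}e_1$.

**Theorem 3.1.** *Let (2.2) be rational with $q=0$ and $l\le n$, and assume $\partial_\tau\Psi\not\equiv0$. There is $N\ge1$ such that, for generic $p$, the following statements hold with a finite set $Z_p\subset\mathbb C$.*

*(a) For $\tau\notin Z_p$, the map $\Psi(\cdot,\tau,p)$ has exactly $N$ zeros with $(x,\tau)\in U$, and all are regular.*

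*(b) Every permutation of these zeros is induced by a loop in $\mathbb C\setminus Z_p$. Any two regular points are joined by a path of regular points.*

*(c) Suppose that $\Psi$ is not affine in $z$. For $\tau\notin Z_p$, a nonempty set $S$ of these zeros satisfies $\sum_{z\in S}\omega(z)=0$ if and only if $|S|=N$.*

The assumption cannot be dropped, since for $\partial_\tau\Psi\equiv0$ the zeros do not move. Nothing is assumed about the behavior of the data at infinity or at their poles.

To prove the theorem we first let $p$ vary as well. Let $Y$ be the affine space of all $(\tau,p)$, and let

$$X=\{(z,\tau,p)\mid (x,\tau)\in U,\ \Psi(z,\tau,p)=0\}.$$

The equations can be solved for $(b,d)$, or for $d$ if $l=n$. Hence $X$ is smooth and irreducible, and $\dim X=\dim Y$. At any $(z,\tau)$ we can choose $A$ and $C$ so that $K$ is nonsingular. Thus the projection $X\to Y$ is dominant. By (F2), it is an unramified covering with $N\ge1$ sheets over a set $Y^0=\{\Delta\neq0\}$, where $\Delta(\tau,p)$ is a nonzero polynomial.

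We shall *shrink* $Y^0$ several times, by multiplying $\Delta$ by further nonzero polynomials. By (F1), any proper closed subset of $X$ can be removed in this way.

**Lemma 3.1.** *If $N\ge2$, the monodromy group over any nonempty Zariski open subset of $Y^0$ is doubly transitive. After shrinking $Y^0$, the $N$ zeros in each fiber have distinct coordinates $x_1$.*

**Proof:** Let $N\ge2$. Distinct regular zeros $z,z'$ in one fiber have $x\neq x'$, because multipliers are unique. Consider

$$X^{(2)}=\{(z,z',\tau,p)\mid (x,\tau),(x',\tau)\in U,\ x\neq x',\ \Psi(z,\tau,p)=\Psi(z',\tau,p)=0\}.$$

For fixed $(z,z',\tau)$, these equations form an inhomogeneous linear system in $p$. Since $x\neq x'$, the maps

$$(C,d)\mapsto(Cx+d,\,Cx'+d),\qquad (A,b)\mapsto(Ax+b,\,Ax'+b)$$

are onto. For the second map, note that a symmetric matrix can send $x-x'$ to any vector. The system is block triangular, so it has full row rank.

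Therefore $X^{(2)}$ is a bundle of affine spaces over a Zariski open set of triples $(z,z',\tau)$. It is irreducible and has dimension $\dim Y$. By (F1), its part over a nonempty Zariski open subset of $Y^0$ is path connected. This gives double transitivity. Finally, $\{x_1=x_1'\}$ is a proper closed subset of $X^{(2)}$, so its image is not dense in $Y$. □

Write $\xi=x_1$. Let $(\alpha,\beta)=(A_{11},b_1)$ if $l<n$, and $(\alpha,\beta)=(C_{11},d_1)$ if $l=n$. Denote the other entries of $p$ by $p'$. The parameters $\alpha,\beta$ occur only in the first component of $\Psi$, and only through the term $\alpha\xi+\beta$. Near a regular zero, $\xi$ is a holomorphic function of $(\tau,p)$. Its derivatives are rational functions on $X$.

**Lemma 3.2.** *We have $\xi_\tau\not\equiv0$ and $\xi_{\beta\beta}=-\omega$. If $\Psi$ is not affine in $z$, then $\xi_{\beta\beta}\not\equiv0$.*

**Proof:** Put $\zeta=K^{-1}e_1$ and $\eta=K^{-T}e_1$. Implicit differentiation gives $z_\beta=-\zeta$ and

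$$\xi_\tau=-\eta^T\partial_\tau\Psi,\qquad \xi_{\beta\beta}=-\eta^TD^2_z\Psi[\zeta,\zeta]=-\omega.\tag{3.3}$$

Neither $\partial_\tau\Psi$ nor $D_z^2\Psi$ depends on $p$. Fix $(z,\tau)$ at which the one under consideration is nonzero. It suffices to find one $p$ for which $z$ is a regular zero and the corresponding expression in (3.3) does not vanish. The equation $\Psi=0$ can always be arranged last, by the choice of $b$ and $d$.

Let $l=n$. By the choice of $C$, $K^{-1}$ is an arbitrary nonsingular matrix. So all pairs $\zeta,\eta$ with $\zeta_1=\eta_1=1$ occur. The expressions (3.3) are homogeneous in $\zeta$ and in $\eta$ separately, and the claim follows.

Let $l<n$. Then

$$K=\begin{pmatrix}H&W^T\\W&0\end{pmatrix},$$

where $W$ and the symmetric matrix $H$ can be prescribed through $C$ and $A$. Now $\eta=\zeta$. Since $D_z^3L$ is a symmetric tensor, the expression under consideration is a nonzero linear or cubic form in $\zeta$. It is enough to show that every $\zeta=(u,\nu)$ with $u_1\neq0$ occurs.

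Choose $W$ of rank $l$ with $Wu=0$. Let $V=\{v\mid v_1=0\}$, so that $\mathbb C^n=\mathbb Cu\oplus V$. Define $H$ by $Hu=e_1-W^T\nu$ and, on $V\times V$, by any symmetric form that is nondegenerate on $V\cap\ker W$. The decomposition

$$\ker W=\mathbb Cu\oplus(V\cap\ker W)$$

is $H$-orthogonal, and $u^THu=u_1\neq0$. Hence $K$ is nonsingular and $K\zeta=e_1$. □

The next lemma identifies the zeros of $\Psi$ with the intersections of a plane curve and a line.

**Lemma 3.3.** *There is a polynomial $\Phi(\xi,y,\tau,p')$, of degree $N$ in $(\xi,y)$, with the following property. After shrinking $Y^0$, for every $(\tau,p)\in Y^0$ the polynomial*

$$R(\xi,\tau,p)=\Phi(\xi,-\alpha\xi-\beta,\tau,p')\tag{3.4}$$

*has degree $N$ in $\xi$, and its roots are the first coordinates of the $N$ zeros of $\Psi$.*

**Proof:** Map $X$ into $\mathbb C\times Y$ by $(z,\tau,p)\mapsto(\xi,\tau,p)$. The closure of the image is an irreducible hypersurface $\{R=0\}$ that dominates $Y$. Take $R$ irreducible. It has positive degree in $\xi$, and simple roots for generic $(\tau,p)$. By (F1), the points of the hypersurface that are missed by $X$ lie over a proper closed subset of $Y$. Lemma 3.1 now shows that $\deg_\xi R=N$ and that the roots are as stated.

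Replacing $(\alpha,\beta)$ by $(\alpha+t,\beta-t\xi)$ preserves $X$, for every $t$. Use $y=-\alpha\xi-\beta$ as a coordinate in place of $\beta$. The hypersurface is then invariant under translations of $\alpha$, so its irreducible equation does not contain $\alpha$. This is (3.4).

Let $\Phi^{top}$ be the part of $\Phi$ of highest degree in $(\xi,y)$. The coefficient of the corresponding power of $\xi$ in $R$ is $\Phi^{top}(1,-\alpha,\tau,p')\not\equiv0$. So this degree is $N$. □

**Proof of Theorem 3.1:** (a) Take $\Delta$ squarefree and of positive degree in $\tau$. Let $\Omega$ be the set of $p$ at which neither the leading coefficient nor the discriminant of $\Delta(\cdot,p)$ vanishes. For $p\in\Omega$ let $Z_p$ be the set of roots of $\Delta(\cdot,p)$. Then (a) holds. We redefine $\Omega$ and $Z_p$ in this way whenever $Y^0$ is shrunk.

(b) Every regular point can be moved through regular points to a value $\tau\notin Z_p$. So the second assertion follows from the first. If $\Psi$ is affine in $z$, then $N=1$ and we are done. Otherwise shrink $Y^0$ so that the three lemmas apply and $\xi_\tau\xi_{\beta\beta}\neq0$ everywhere over $Y^0$.

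*Step 1: a transposition in the $\tau$-plane.* Fix $(\tau^*,\alpha,\beta,p')\in Y^0$ and consider the plane curve

$$\Gamma=\{(\xi,y)\mid\Phi(\xi,y,\tau^*,p')=0\}.$$

It has degree $N$, and it is reduced because the line $y=-\alpha\xi-\beta$ meets it in $N$ distinct points. Let $\Gamma_1$ be the component through one of them. Since $\xi_{\beta\beta}\neq0$, it is not a line. Since $\xi_\tau=-\Phi_\tau/R_\xi\neq0$, the polynomial $\Phi_\tau$ has only finitely many zeros on $\Gamma_1$.

By (F3), we can choose a tangent $y=-\alpha^*\xi-\beta^*$ of $\Gamma_1$ that misses the points of $\Gamma$ at infinity and has the following property. With $p^*=(\alpha^*,\beta^*,p')$, the polynomial $R(\cdot,\tau^*,p^*)$ has $N-2$ simple roots and one double root, and $R_\tau\neq0$ at the double root.

At that root the system $R=R_\xi=0$ has a nonsingular Jacobian with respect to $(\xi,\tau)$. Hence, for every $p$ near $p^*$, the same configuration occurs at some $(\xi(p),\tau(p))$. Choose such a $p$ in $\Omega$. Near the double root, $R=0$ reads

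$$\tau-\tau(p)=\gamma\,(\xi-\xi(p))^2+O(|\xi-\xi(p)|^3),\qquad\gamma\neq0.$$

A small circle around $\tau(p)$ avoids $Z_p$, exchanges two roots and fixes the others. By Lemma 3.3, it induces a transposition of the zeros of $\Psi$.

*Step 2: all permutations.* Let $Y^1=Y^0\cap(\mathbb C\times\Omega)$. The points of $Z_p$ stay finite and distinct as $p$ moves in $\Omega$. Therefore $Y^1\to\Omega$ is a locally trivial fibration with fiber $\mathbb C\setminus Z_p$. In the exact sequence

$$\pi_1(\mathbb C\setminus Z_p)\longrightarrow\pi_1(Y^1)\longrightarrow\pi_1(\Omega),$$

the image of the first map is the kernel of the second. So the monodromy group $\mathcal G_p$ over $\mathbb C\setminus Z_p$ is a normal subgroup of the monodromy group $\mathcal G$ over $Y^1$. A change of base point in $Y^1$ preserves this kernel. Thus all the groups $\mathcal G_p$, $p\in\Omega$, agree up to a relabeling of the zeros.

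By Step 1, $\mathcal G_p$ contains a transposition. By Lemma 3.1, $\mathcal G$ is doubly transitive, so the conjugates of this transposition under $\mathcal G$ are all the transpositions. They belong to $\mathcal G_p$, which is therefore the full symmetric group.

(c) In (3.4), the coefficient of $\xi^N$ does not depend on $\beta$, and that of $\xi^{N-1}$ is affine in $\beta$. So the sum of the roots is affine in $\beta$. By (3.3), the sum of $\omega$ over all $N$ zeros vanishes.

For the converse, form the product of the sums $\sum_{z\in S}\omega(z)$ over all nonempty proper subsets $S$ of a fiber. It is symmetric in the zeros, and hence a rational function on $Y$. Suppose that it vanishes identically. Then one factor vanishes identically on a ball in $Y^0$. By analytic continuation and (b), so do all sums over subsets of the same size. Comparing subsets that differ in one element shows that $\omega$ is constant on each fiber. Hence $\omega\equiv0$, contrary to Lemma 3.2.

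We can therefore shrink $Y^0$ so that the product has no zeros. The proofs of (a) and (b) remain valid for the smaller set. □

### 3.2. Inequality constraints

**Theorem 3.2.** *Let (2.2) be rational, and let some $h_i$ depend on $\tau$. For generic $p$ and all working sets $J,J'$, every point of $\Sigma_J$ is joined to every point of $\Sigma_{J'}$ by a regular path with $|J\triangle J'|$ exchanges.*

**Proof:** Only working sets with $l+|J|\le n$ have regular points. Theorem 3.1 applies to each of them, so each $\Sigma_J$ is path connected. We go from $J$ to $J\cap J'$ and then to $J'$, one index at a time. It remains to show that, for generic $p$,

$$\Sigma_J\cap\Sigma_{J\cup\{j\}}\neq\emptyset\qquad\text{if } l+|J|<n,\ j\notin J.\tag{3.5}$$

By Lemma 3.2, for some $p$ there is a point of $\Sigma_J$ at which $\dot x=dx/d\tau\neq0$. Let $K$ be its Jacobian. The upper left block of $K^{-1}$ is $T(T^THT)^{-1}T^T\neq0$, where the columns of $T$ form a basis of $\ker W$.

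The set $\Sigma_J$ does not depend on $c_{l+j}$ or $d_{l+j}$. Choose $c_{l+j}$ so that $a=\nabla_xg_j+c_{l+j}$ satisfies

$$\begin{pmatrix}a\\0\end{pmatrix}^{T}K^{-1}\begin{pmatrix}a\\0\end{pmatrix}\neq0,\qquad a^T\dot x+\partial_\tau g_j\neq0 .$$

Choose $d_{l+j}$ so that the perturbed $g_j$ vanishes at the point. By the first condition and the Schur complement formula, the point is regular for $J\cup\{j\}$, with multiplier zero for $g_j$. By the second, it is a simple zero of the perturbed $g_j$ along $\Sigma_J$. Both properties persist for nearby $p$.

The set of $p$ satisfying (3.5) is thus constructible and has interior points. By (F1), it contains a nonempty Zariski open set. □

## 4. LIMIT POINTS OF THE COMPLEX CONTINUATION

From now on $f,g,r,s$ are real polynomials and $\tau\neq0$. A regular path *ends at* $\bar x$ if it tends to $(\bar x,0)$, with $\tau$ real and positive on its last part.

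### 4.1. Cases $\mathcal Q_\tau$ and $\mathcal R^{LF}_\tau$

The bounds $r_i,s_i\ge0$ are never active in $\mathcal Q_\tau$, so they do not enter the working set.

**Theorem 4.1.** *Let $1\le m\le n$. For almost all linear-quadratic perturbations of the polynomial problem $\mathcal P$, the following holds. Let $(x^0,\tau_0)$, $\tau_0>0$, be a point of Type 1 of $\mathcal Q_\tau$, and let $\bar x$ be any W-stationary point, for instance a local or global minimizer. Then a regular path of $\mathcal Q_\tau$ starts at $(x^0,\tau_0)$ and ends at $\bar x$. It has $|I_g(x^0)\triangle I_g(\bar x)|$ exchanges, all of which concern the constraints $g_j$. In particular, it has none if $q=0$.*

*The same holds for $\mathcal R_\tau^{LF}$, provided that one of the two constraints of each pair is active at $(x^0,\tau_0)$.*

**Proof:** In both cases we keep the equations

$$\hat r_i\hat s_i=t^2,\qquad \hat r_i=r_i+\kappa_it,\quad \hat s_i=s_i+\kappa_it,\qquad i=1,\dots,m.\tag{4.1}$$

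For $\mathcal Q_\tau$ we have $t^2=\tau$ and $\kappa=0$. For $\mathcal R^{LF}_\tau$ we have $t=\tau$, and $\kappa\in\{0,1\}^m$ records the constraints active at the start. There are finitely many choices of $\kappa$, so we may fix one.

*Step 1: connectedness.* Fix the perturbation of $s$, with no $s_i$ identically zero. On $U=\{\tau\prod_i\hat s_i\neq0\}$, divide (4.1) by $\hat s_i$ to obtain

$$h_i(x,\tau)=\hat r_i-t^2/\hat s_i=0.$$

These functions are rational in $(x,\tau)$ and depend on $\tau$. The perturbations of $f$, $r$ and $g$ now have exactly the form (2.3). By Theorems 3.1 and 3.2, for almost all of them and all $J$ with $m+|J|\le n$:

- $\Sigma_J$ is path connected, and (3.5) holds;
- for all but finitely many $\tau$, every solution of the Lagrange system for $J$ is regular.

These properties define a semialgebraic set of perturbations. For connectedness this follows from Hardt's triviality theorem [2, Section 9.3]. By Fubini's theorem, they hold for almost all perturbations of $(f,g,r,s)$. By Lemma 2.1, we may also assume that all W-stationary points are nondegenerate.

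*Step 2: a branch at $\bar x$.* We extend to the complex setting the local construction known for real branches, cf. [4, 15]. Let $J=I_g(\bar x)$. For the unknowns $(x,\mu,\rho,\sigma)$, consider equation (2.1), the equations $g_J=0$, and

$$\begin{array}{lll}
\hat r_i=t^2/\hat s_i,&\sigma_i=\rho_it^2/\hat s_i^2,& i\in I_r,\\
\hat s_i=t^2/\hat r_i,&\rho_i=\sigma_it^2/\hat r_i^2,& i\in I_s,\\
\hat r_i=t\,w_i,&\hat s_i=t/w_i,& i\in I_{rs}.
\end{array}$$

Here $w_i$ is a local holomorphic branch of $\sqrt{\sigma_i/\rho_i}$. It exists because $\rho_i\sigma_i\neq0$ at $\bar x$.

At $t=0$ this is the Lagrange system for $f$ subject to the constraints active at $\bar x$, with the other multipliers set to zero. Its Jacobian at $\bar x$ is nonsingular by nondegeneracy. So there is a holomorphic solution for small $|t|$, with $x(0)=\bar x$.

For $t\neq0$, all three cases give $\hat r_i\hat s_i=t^2$ and $\rho_i\hat r_i=\sigma_i\hat s_i$. Hence

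$$\rho_i\nabla r_i+\sigma_i\nabla s_i=\frac{\rho_i}{\hat s_i}\,\nabla_x(\hat r_i\hat s_i).$$

Thus $x(t)$ solves the Lagrange system of the scheme for $J$. By Step 1, it is regular for all small $t>0$. Join $(x^0,\tau_0)$ to one of these points as in Theorem 3.2, and let $t\downarrow0$. □

The theorem has a consequence that mentions only real points.

**Corollary 4.1.** *In the situation of Theorem 4.1, let $q=0$. If a polynomial in $(x,\tau)$ vanishes on an arbitrarily short arc of points of Type 1 of $\mathcal Q_\tau$, then it vanishes at $(\bar x,0)$ for every local minimizer $\bar x$ of $\mathcal P$.*

**Proof:** By the identity theorem, it vanishes on the connected Riemann surface $\Sigma_\emptyset$. The point $(\bar x,0)$ lies in the closure of this surface. □

### 4.2. Problems without a constraint qualification

Perturbing the data can destroy a given structure, such as that of the Karush-Kuhn-Tucker reformulation of a bilevel program. We therefore move the perturbation into the scheme.

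Let $\varphi_1,\dots,\varphi_{q+3m}$ be the functions $g_j$, $-r_i$, $-s_i$ and $r_is_i$, so that $\mathcal M=\{x\mid\varphi_k(x)\le0\ \text{for all }k\}$. Equations may be included as pairs of inequalities. Define

$$(\mathcal B_\tau):\quad\min\ B_\tau(x)=f(x)+\tau\Big[\tfrac12x^TAx+b^Tx-\sum_k\log\big(\tau-\varphi_k(x)\big)\Big].\tag{4.2}$$

This is a barrier form of $\mathcal R^S_\tau$ in which all bounds are relaxed, in the spirit of [7].

Call a nonempty compact set $\mathcal K\subset\mathcal M$ an *isolated set of minimizers* if $f$ has a constant value $\bar f$ on $\mathcal K$, and $f>\bar f$ on $(\mathcal M\cap V)\setminus\mathcal K$ for some compact neighborhood $V$ of $\mathcal K$.

**Theorem 4.2.** *Let $\mathcal P$ be any polynomial MPCC with at least one nonconstant constraint function. For almost all $(A,b)$, statements (a)–(c) of Theorem 3.1 hold for the complex critical points of $B_\tau$. Moreover, given any regular point and any isolated set of minimizers $\mathcal K$, a regular path without exchanges starts at that point and ends at a point of $\mathcal K$.*

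*In particular, every strict local minimizer of $\mathcal P$ is reached. If the set of global minimizers is nonempty and bounded, one of them is reached.*

**Proof:** Put $\Pi=\prod_k(\tau-\varphi_k)$ and $U=\{\tau\Pi\neq0\}$. Dividing $\nabla B_\tau$ by $\tau$ gives (3.1) with $l=0$:

$$\Psi=G+Ax+b,\qquad G=\frac{\nabla f}{\tau}+\sum_k\frac{\nabla\varphi_k}{\tau-\varphi_k}=\frac{\nabla f}{\tau}-\frac{\nabla_x\Pi}{\Pi}.$$

Since $\Pi$ is not constant in $x$, the function $G$ is not a polynomial in $x$. Thus $\Psi$ is not affine and $G\not\equiv0$. For fixed $x$ we have $G\to0$ as $\tau\to\infty$, so $\partial_\tau\Psi\not\equiv0$. Theorem 3.1 applies.

For small $\tau>0$, the function $B_\tau$ attains its minimum over $\{x\in V\mid\varphi_k(x)<\tau\text{ for all }k\}$ at some point $x_\tau$. We use the classical barrier argument [9]. On this set $B_\tau\ge f-O(\tau)$, while on $\mathcal K$ we have $B_\tau\le\bar f+O(\tau|\log\tau|)$. Hence every accumulation point of $x_\tau$ as $\tau\downarrow0$ lies in $\mathcal M\cap V$ and has value at most $\bar f$. It therefore belongs to $\mathcal K$. For small $\tau$, the point $x_\tau$ is then interior to $V$, and so is a critical point.

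Choose $\varepsilon>0$ with $(0,\varepsilon)\cap Z_p=\emptyset$. Over this interval the critical points form $N$ regular branches. One of them contains a sequence $x_{\tau_k}\to\bar x\in\mathcal K$ with $\tau_k\downarrow0$. The coordinates of this branch are algebraic functions of $\tau$, so they have Puiseux expansions at $0$. Hence the whole branch tends to $\bar x$. By Theorem 3.1(b), it can be reached from every regular point. □

## 5. ALGORITHM AND EXAMPLES

The theorems assert that a suitable path exists. The following conceptual algorithm for $\mathcal B_\tau$ finds one by random loops, as in [8, 17], but it moves only $\tau$. It does not need to know $N$ or $Z_p$.

**Algorithm**

> **Initialization.** Take $(A,b)$ as in Theorem 4.2 and $\tau_0>0$ outside $Z_p$; almost every choice is admissible. Take one critical point $x^0$ of $B_{\tau_0}$ and set $S=\{x^0\}$.
>
> **while** $\sum_{x\in S}\omega(x)\neq0$ **do**
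>
> Draw independent complex Gaussian numbers $\tau_1,\tau_2$. Continue each point of $S$ along the triangle $\tau_0\to\tau_1\to\tau_2\to\tau_0$, and add the end points to $S$.
>
> **end while**
>
> Draw a new $\tau_1$ and continue all points of $S$ along $\tau_0\to\tau_1\to0$. Among the limits that lie in $\mathcal M$, return one with the least value of $f$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.2, let the set of global minimizers be nonempty and bounded. With exact continuation and exact arithmetic, the algorithm stops with probability one and returns a global minimizer.*

**Proof:** Almost surely the segments avoid $Z_p$, except for the final point $0$. Every loop at $\tau_0$ is homotopic to a polygon in general position, and hence to a product of triangles with vertex $\tau_0$.

Suppose $|S|<N$. By Theorem 3.1(b), some triangle does not map $S$ to itself, and the same is true of all nearby triangles. So $S$ grows with positive probability. As there are finitely many subsets, $|S|=N$ is reached almost surely. By Theorem 3.1(c), the loop stops exactly then.

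By the Puiseux expansions, the set of finite limits of the $N$ branches does not depend on the direction in which $\tau$ approaches $0$. By Theorem 4.2, it contains a global minimizer. □

**Example 5.1.** (Real paths do not suffice.) Let $r=x_1$, $s=x_2$ and $f=\frac12x_1^2-2x_1+\frac12x_2^2-x_2$. The critical points of $\mathcal Q_\tau$ satisfy $\tau=x_1x_2$ and

$$(x_1-1)^2-(x_2-\tfrac12)^2=\tfrac34 .$$

The local minimizer $(0,1)$ lies on the left branch of this hyperbola, and the global minimizer $(2,0)$ on the right one. No real path of critical points joins them, even if turning points and negative values of $\tau,r,s$ are allowed. This persists under small linear-quadratic perturbations.

With $k=\sqrt3/2$, the complex arc

$$x_1=1+k\cos\theta,\qquad x_2=\tfrac12+\sqrt{-1}\,k\sin\theta,\qquad0\le\theta\le\pi,$$

joins the two branches. It consists of regular points, because the conic is smooth, $\tau\neq0$, and

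$$\frac{d\tau}{d\theta}=-\tfrac k2\sin\theta+\sqrt{-1}\,k(\cos\theta+k\cos2\theta)\neq0 .$$

Some genericity is needed in Theorem 4.1. For $f=(x_1-1)^2+(x_2-1)^2$ the conic splits into the lines $x_1=x_2$ and $x_1+x_2=1$. A regular path on the first line can end only at the origin, which is not a local minimizer.

**Example 5.2.** (The other five schemes.) Let $x=(r_1,s_1,r_2,s_2)$, $q=0$ and

$$f=(r_1-1)^2+(s_1-2)^2+7r_1s_1+(r_2-1)^2+(s_2+1)^2 .$$

The global minimizer is $(0,2,1,0)$. At $\hat x=(1,0,1,0)$ we have $\nabla f=(0,3,0,2)$, and $\hat x$ is a strict local minimizer of $f$ on the nonnegative orthant. It is therefore a local minimizer of $\mathcal R^S_\tau$, $\mathcal R^{SU}_\tau$ and $\mathcal R^{SK}_\tau$.

For small $\tau$, the problems $\mathcal R^K_\tau$ and $\mathcal P_\tau$ have local minimizers that tend to $\hat x$. For $\mathcal R^K_\tau$ they satisfy $s_1=-\tau$, since $\partial f/\partial s_1>0$. For $\mathcal P_\tau$ they satisfy $s_1=0$, since raising $r_1s_1$ costs about $3$ per unit and raising $r_2s_2$ only about $2$.

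In all five schemes the lower bound on $s_1$ is thus active. A path that keeps it has $s_1\to0$ and misses the global minimizer. This also persists under small perturbations, so Theorem 4.1 fails for these schemes.

## 6. CONCLUSIONS

For a generically perturbed polynomial MPCC, the separate real curves of the smoothing scheme belong to one connected complex curve. Any nondegenerate stationary point can be continued to any local minimizer without a jump and with a nonsingular Jacobian throughout. This adds a global criterion to the comparison in [3]. Among the seven schemes, only $\mathcal Q_\tau$ and, from suitable starting points, $\mathcal R^{LF}_\tau$ achieve this without active set changes in the complementarity constraints. The barrier scheme (4.2) reaches a global minimizer of the unperturbed polynomial problem, without a constraint qualification, whenever the solution set is nonempty and bounded.

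The paths leave the real feasible set, and they are not descent paths. For (4.2), $N$ is at least the number of strict local minimizers, which can be exponential in $m$. We give no bound on the number of loops and no analysis in finite precision. These questions remain open, as does the extension to analytic data that are not rational.
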